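# Nearly Tight Approximation Ratios for Weakly Coupled Markov Decision Processes with Strict Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study independent finite-horizon Markov decision processes (MDPs) that run concurrently and share $d$ consumable budgets, each at most $B$. Costs are nonnegative integers, every state has a free action, and the budgets must hold in every realization. We determine almost exactly how well the optimal joint policy can be approximated.

Our first contribution is an algorithm. For nonnegative rewards its approximation ratio is $O(d\log(2d)\log(2B))$, whatever the number of processes, their dynamics or the horizon. For one budget and the net-profit objective (nonnegative utility minus spend), the ratio is $8B$. The running time is polynomial in the input size and $(B+1)^d$. For one budget and nonnegative rewards it can be made polynomial in the input size alone.

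Our second contribution is a set of nearly matching lower bounds. Unless FPT = W[1], for every fixed $B\ge d$, a polynomial-time approximation of the optimal value with nonnegative rewards has ratio $\Omega(\nu/\log\nu)$, where $\nu=d\log_2(B+1)$. For net profit with one budget the ratio is $\Omega(B)$. Both bounds hold with unit costs. With one budget, the best ratio is therefore $\log B$ up to a factor $O(\log\log B)$ for nonnegative rewards, and $\Theta(B)$ for net profit. The same bounds describe, unconditionally, the worst-case loss from committing to one local policy per process.

## 1 Introduction

Many planning problems consist of independent processes that compete only for resources. Meuleau *et al.* [19] formalized them as *weakly coupled MDPs*. Boutilier and Lu [5] developed the model for an advertiser who spends one budget on many users. If the budget need only hold in expectation, one can compute each user's value as a function of budget and then divide the budget greedily.

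Often, however, the budget is *strict*. Both papers then reallocate the unspent budget at every stage, and neither bounds the resulting loss. This leaves a basic question about the model: how much of the optimal joint value can any efficient method guarantee?

If processes can be paused while others are served, a constant fraction is attainable [12, 17]. Users cannot be paused, and we show that this changes the answer. The table summarizes our results for finite horizons and integer costs. The lower bounds assume FPT ≠ W[1], and $\nu=d\log_2(B+1)$ is roughly the number of bits needed to write down the budgets.

| Setting | Ratio achieved | Lower bound |
|---|---|---|
| Nonnegative rewards, one budget | $O(\log B)$ | $\Omega(\log B/\log\log B)$ |
| The same, with spend up to $(1+\varepsilon)B$ allowed | $O(\log\frac1\varepsilon)$ | $\Omega(\log\frac1\varepsilon/\log\log\frac1\varepsilon)$ |
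| Nonnegative rewards, $d\le B$ budgets | $O(\nu\log 2d)$ | $\Omega(\nu/\log\nu)$ |
| Net profit, one budget | $8B$ | $\Omega(B)$ |

Our first contribution is the *pool-and-claim* policy, which can be computed in time polynomial in the input size and $(B+1)^d$. Part of each budget forms a pool, from which users draw small amounts independently. The first user whose prospects become good enough claims everything outside the pool. The main difficulty is to show that one pool size, fixed in advance, competes with a policy that observes all users. A direct case analysis loses a factor $(\log B)^d$. We avoid this with a potential function over all the orders in which the resources might be consumed.

Our second contribution shows that little more is possible. We build instances in which users earn much more if they spend in exact synchrony, and in which they can synchronize only if a given graph has a large clique. The lower bounds hold for each fixed budget and for unit costs, so they do not come from large numbers in the input.

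These are worst-case results, and in the hard instances one user can consume almost an entire budget. We do not close the remaining logarithmic gaps in the table.

Sec. 2 reviews related work and Sec. 3 gives the model. Sec. 4 develops the algorithm and Sec. 5 the lower bounds. Proofs are in the appendix.

## 2 Background and Related Work

### 2.1 Weakly Coupled MDPs

The standard approach relaxes the linking constraints so that they hold in expectation [1, 3, 5]. For per-period constraints, a large literature proves optimality gaps that vanish as the population and the capacities grow together [13, 21, 22]. Exact solution is PSPACE-hard in that setting [20], and constant ratios are known for special dynamics [11]. We know of no earlier ratio for arbitrary concurrent MDPs under a strict consumable budget that is independent of both the population and the horizon.

### 2.2 Stochastic Knapsack and Budgeted Bandits

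Constant ratios are known for stochastic knapsack [8], budgeted learning [9, 10] and Markovian bandits [12]. The closest result is that of Ma [17], who obtains a constant ratio for arbitrary MDPs with nonnegative rewards and one budget given in unary. In all of these models, a process that is not being served stays frozen. For stochastic knapsack, a $(1+\varepsilon)$ overspend even permits an approximation scheme [15]. Our lower bounds show that neither conclusion survives concurrency.

We borrow several ideas. Solving a relaxation with constraints in expectation and running its local policies independently is standard in prophet inequalities [2, 6]. Geometric scales of spend appear in the algorithms of Gupta *et al.* [12] and in lower bounds for stochastic orienteering [4]. Our potential uses product-form weights from online learning [7]. Our reduction uses the polynomial equality test from communication complexity [14].

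### 2.3 Drawbacks of Expected Budgets

The following example is similar to one of Gupta *et al.* [12]. There are $B\ge4$ users. Paying 1 for a user in the first stage gives, with probability $1/B$, an opportunity to pay $B-1$ in the second stage for reward 1. The greedy expected-budget solution funds at least two users. Under a strict budget it then earns nothing, however the remainder is reallocated. Funding a single user earns $1/B$.

### 2.4 Results We Use

Besides linear programming duality, we rely on three published results.

- **Lin [16].** Fix $c\ge1$. Unless FPT = W[1], no algorithm with running time $f(k)N^{O(1)}$, for computable $f$, distinguishes $N$-vertex graphs that have a $k$-clique from those whose cliques all have size less than $k/c$.
- **Zuckerman [23].** For every $\delta>0$, it is NP-hard to approximate the independence number of an $N$-vertex graph within $N^{1-\delta}$.
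- **McMahan [18].** For a single finite-horizon MDP with nonnegative rewards and one almost-sure cost constraint, a feasible policy with at least half the optimal value can be computed in polynomial time. The policy has polynomially many memory states, so its value can also be computed.

## 3 MDPs with Strict Global Budgets

There are $M$ *users*, a horizon $T$ and $d$ resources. User $i$ has an explicitly given finite MDP with rational data and initial state $s_i^0$. Action $a$ at state $s$ has reward $r(s,a)$ and cost $\mathbf c(s,a)\in\mathbb Z_{\ge0}^d$, and leads to $s'$ with probability $p^a_{ss'}$. States include the stage, so rewards may be discounted or otherwise depend on time. Every nonterminal state has a designated zero-cost action, the *no-op*. Taking a disjoint union gives the formulation in which all users share one MDP.

At each stage a *joint policy* observes the entire history and selects an action for every user. The users then move independently. The budget vector $\mathbf B$ has integer entries $1\le B_h\le B$. A policy is *feasible* if its total undiscounted cost is at most $\mathbf B$ with probability one. Vector inequalities are componentwise. Let $V^*$ be the largest expected total reward of a feasible policy. A policy has *ratio* $\alpha$ if its value is at least $V^*/\alpha$.

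We consider the two objectives of [5]. With *nonnegative rewards*, $r\ge0$ and cost acts only as a constraint. With *net profit*, $d=1$ and $r=u-c$ for a utility $u\ge0$.

The *strict value function* of user $i$ with a private budget $\mathbf x$ is zero at terminal states, and elsewhere satisfies

$$W_i(s,\mathbf x)=\max_{a:\ \mathbf c(s,a)\le\mathbf x}\Big[r(s,a)+\sum_{s'}p^a_{ss'}W_i\big(s',\mathbf x-\mathbf c(s,a)\big)\Big].\tag{1}$$

It is nondecreasing in $\mathbf x$. It is nonnegative under either objective, since no-ops are always available.

A *committed* policy fixes one local policy per user at the outset, possibly at random. Each local policy sees only its own user's history. A supervisor who sees everything may at any time switch any user permanently to no-ops.

## 4 Solving the Joint MDP

### 4.1 Pools and Claims

To cover overspending as well, we allow an integer *overdraft* $\mathbf 0\le\mathbf b\le\mathbf B$. Our policy may spend $\mathbf B+\mathbf b$, while $V^*$ still refers to $\mathbf B$. The strict problem is the case $\mathbf b=\mathbf 0$.

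The *levels* of resource $h$ are the numbers $(b_h+1)2^j$, for integers $j\ge0$, that are at most $B_h+b_h+1$. The total number of levels is

$$n=\sum_{h\le d}\Big(1+\Big\lfloor\log_2\Big(1+\frac{B_h}{b_h+1}\Big)\Big\rfloor\Big).$$

A *pool size* $\theta$ is a vector with one level for each resource. We write

$$\mathbf x(\theta)=\mathbf B+\mathbf b+\mathbf 1-\theta,\qquad \kappa=4\lceil\log_2(4d)\rceil .$$

**Definition 1.** A *$\theta$-plan* for user $i$ is a randomized rule based on the user's state $s$ and its own spend $\mathbf z$ so far. At each stage it does one of the following:

- it *acts*, taking an action with $\mathbf z+\mathbf c(s,a)\le\theta/\kappa$;
- it *leaves*, which ends the plan;
- it *claims*, which ends the plan with a bonus $W_i(s,\mathbf x(\theta))$.

Its *payoff* is the reward of its actions plus any bonus.

Let $\mathbf z_i$ be the total cost of the actions in user $i$'s plan. Define

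$$\Phi(\theta)=\max\sum_i\mathbb E[\text{payoff}_i]\quad\text{subj. to}\quad\sum_i\mathbb E[\mathbf z_i]\le\frac{\theta}{8},\qquad\sum_i\Pr(i\text{ claims})\le\frac14.\tag{2}$$

The constraints are in expectation, so this is a linear program in the occupancy measures of the pairs $(s,\mathbf z)$ [3].

### 4.2 Policy Execution

The *pool-and-claim policy* for $\theta$ runs optimal plans for Eq. 2 independently. Within a stage it consults the users in index order. A user who leaves takes no-ops from then on. Execution of the plans stops at the first of two events.

- An action would raise the total spend of some resource $h$ to $\theta_h$ or more. That action is refused, and all users take no-ops from then on.
- A user claims. That user follows its optimal strict policy for budget $\mathbf x(\theta)$, and all others take no-ops.

This is a committed policy. From any one user's point of view, the others are unlikely either to claim or to exhaust the pool.

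**Lemma 1.** *Suppose every action of cost at most $\theta/\kappa$ has nonnegative reward. Then the pool-and-claim policy for $\theta$ always spends at most $\mathbf B+\mathbf b$, and its value is at least $\Phi(\theta)/2$.*

### 4.3 Choosing the Pool

The central fact is that some pool size is always good.

**Theorem 2.** *With nonnegative rewards, $V^*\le32\kappa n\max_\theta\Phi(\theta)$.*

Informally, we follow the optimal joint policy and round its cumulative spend to a pool size. This pool size changes fewer than $n$ times. While it equals $\theta$, the optimal policy has spent $O(\theta)$, and no user can obtain more than $\mathbf x(\theta)$. The dual prices of Eq. 2 should therefore limit the value created during that period.

The obstacle is that the optimal policy chooses its sequence of pool sizes after observing the users. There are at most $d^n$ such sequences. Because users are independent, we can show that this freedom costs only an additive term proportional to $\ln(d^n)$.

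Trying every pool size gives the algorithm.

**Theorem 3.** *With nonnegative rewards, a committed policy that spends at most $\mathbf B+\mathbf b$ and has ratio $64\kappa n$ can be computed in time polynomial in the input size and $(B+1)^d$. If $d=1$, ratio $128\kappa n$ is attainable in time polynomial in the input size, with costs and budget in binary.*

For $\mathbf b=\mathbf 0$ the ratio is $O(d\log(2d)\log(2B))$. For $b_h=\lfloor\varepsilon B_h\rfloor$ with $0<\varepsilon\le1$, it is $O(d\log(2d)\log(2/\varepsilon))$.

### 4.4 Net Profit

Under net profit, an interrupted user may have a negative return. The pool size $\theta=1$ avoids this risk, since its plans spend nothing before claiming. A feasible policy pays for at most $B$ users, which bounds the loss.

**Proposition 4.** *For net profit, the pool-and-claim policy with $b=0$ and $\theta=1$ is feasible and has ratio $8B$. It can be computed in time polynomial in the input size and $B$.*

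## 5 Limits of Budget Allocation across MDPs

### 5.1 Budgets in Binary

Our constructions use rare *offers*: chances to pay a high price for a reward. An offer is worthless once others have spent slightly too much, so a small payment for one user can destroy value for another. With exponentially large budgets, such conflicts can encode any graph.

**Proposition 5.** *Let $\delta>0$. With nonnegative rewards and one budget in binary, it is NP-hard to approximate $V^*$ within $(\log_2B)^{1-\delta}$.*

This says nothing about algorithms whose running time is polynomial in $B$. We now treat fixed budgets and *unit costs*, meaning that each action is free or uses one unit of one resource.

### 5.2 The Handshake

Fix an integer $m\ge2$. Let $\Gamma$ be a graph on $N$ vertices, none isolated, and let $k\ge m$. Put $\ell=\lceil\log_2N\rceil$ and choose a prime $q$ with $k^2m^3\ell\le q\le2k^2m^3\ell$. Give the vertices distinct $\ell$-bit names. Let $f_v$ be the polynomial over $\mathbb F_q$ whose coefficients are the bits of $v$, and let

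$$D(v)=\{(x,f_v(x)):x\in\mathbb F_q\}.$$

Then $|D(v)|=q$, and $|D(v)\cap D(v')|<\ell$ for $v\ne v'$.

The *handshake* is an opening phase for $k$ users. Its actions are free and earn nothing, and the no-op makes a user quit permanently. First, each user $i$ selects a vertex $v_i$. Then come rounds $j=1,\dots,k$, each with three stages.

1. Every user $i\ne j$ selects a neighbor $v_i'$ of $v_i$.
2. User $j$ receives a uniformly random element of $D(v_j)$ and appends it to its *record*.
3. Every user $i\ne j$ selects an element of $D(v_i')$, appends it to its record, and forgets $v_i'$.

Finally, each remaining user independently becomes *active* with probability $m/k$, and otherwise terminates. A user's transitions depend only on its own state and action, so the users are independent MDPs.

Let $K$ be the number of pairs of active users with equal records.

**Lemma 6.**

*(a) If $\Gamma$ has a $k$-clique, some joint policy gives all users the same record.*

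*(b) If every clique has size less than $k/m^3$, then $\mathbb E[K]\le1/m$ under every joint policy.*

*(c) For any $\Gamma$, $\mathbb E[K]\le1/m$ under every committed policy.*

Random activation is what keeps the budget fixed. All $k$ users must take part in the handshake, but only about $m$ of them can ever spend.

### 5.3 Nonnegative Rewards

After the handshake, we give each possible record its own window of time. In its window, an active user climbs a *ladder* of $m$ increasing payments, with a small chance of an offer after each one. Up to $m$ users can stand on the same rung without spoiling its offers, but a single user on a higher rung spoils them permanently. Users who climb together therefore get about $m^2$ useful chances. Users who climb one after another get $O(m)$.

**Theorem 7.** *Fix $B\ge d$, and let $\nu=d\log_2(B+1)$ and $m=\lfloor\nu/(2\log_2(\nu+1))\rfloor$. Consider instances with nonnegative rewards, unit costs and $d$ budgets equal to $B$. Unless FPT = W[1], no polynomial-time algorithm approximates $V^*$ within a factor less than $m/12$.*

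Taking $d=1$ and $B=\lceil1/\varepsilon\rceil-1$ gives the lower bound for overspending, since an extra $\varepsilon B<1$ buys nothing.

### 5.4 Net Profit

For net profit we follow the handshake with a different phase. Each user can earn a thin margin, but is occasionally at risk of needing half the budget to avoid a loss. Users with the same record are never at risk at the same time. Users with different records always are at some point.

**Theorem 8.** *Fix $B$, and consider net-profit instances with unit costs and budget $B$. Unless FPT = W[1], no polynomial-time algorithm approximates $V^*$ within a factor less than $\lfloor B/2\rfloor/8$.*

Both theorems also limit algorithms that only execute a policy. The gaps in our instances are at least inverse polynomial, so simulating such an algorithm would give a randomized fixed-parameter algorithm for Lin's problem.

### 5.5 The Value of Recourse

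Boutilier and Lu [5] observe that committed allocations forgo *recourse*, the ability to change one user's treatment in response to the outcomes of others. Our instances quantify this loss under strict budgets, with no complexity assumption.

**Corollary 9.** *Consider the worst-case ratio of $V^*$ to the best value of a feasible committed policy. With nonnegative rewards and $d\le B$ budgets equal to $B$, it is $\Omega(\nu/\log\nu)$ and $O(\nu\log2d)$. For net profit it is $\Theta(B)$.*

## 6 Concluding Remarks

Under strict budgets, the approximability of a finite-horizon weakly coupled MDP is governed by the size of the budgets. For nonnegative rewards and $d\le B$, the best ratio is the bit length of the budgets, up to logarithmic factors in that length. For net profit it is proportional to the budget itself. In both cases, assuming FPT ≠ W[1], a policy assembled from single-user solutions is nearly as good in the worst case as any efficient method.

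The main open question is whether the best ratio for one budget and nonnegative rewards is $\log B$, $\log B/\log\log B$, or something between them. The case $d>B$ is also unsettled. We have not tried to optimize constants.

## References

[1] Daniel Adelman and Adam J. Mersereau. Relaxations of weakly coupled stochastic dynamic programs. *Operations Research*, 56(3):712–727, 2008.

[2] Saeed Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing*, 43(2):930–972, 2014.

[3] Eitan Altman. *Constrained Markov Decision Processes*. Chapman and Hall, 1999.

[4] Nikhil Bansal and Viswanath Nagarajan. On the adaptivity gap of stochastic orienteering. *Mathematical Programming*, 154:145–172, 2015.

[5] Craig Boutilier and Tyler Lu. Budget allocation using weakly coupled, constrained Markov decision processes. In *Proceedings of UAI*, 2016.

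[6] Robin Bowers, Elias Lindgren, and Bo Waggoner. Combinatorial Markov search. arXiv:2502.08976, 2025.

[7] Nicolò Cesa-Bianchi, Yishay Mansour, and Gilles Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

[8] Brian C. Dean, Michel X. Goemans, and Jan Vondrák. Approximating the stochastic knapsack problem: The benefit of adaptivity. *Mathematics of Operations Research*, 33(4):945–964, 2008.

[9] Sudipto Guha. Budgeted Bayesian bandits for future utilization. arXiv:2610.24156, 2026.

[10] Sudipto Guha and Kamesh Munagala. Approximation algorithms for budgeted learning problems. In *Proceedings of STOC*, 2007.

[11] Sudipto Guha, Kamesh Munagala, and Peng Shi. Approximation algorithms for restless bandit problems. *Journal of the ACM*, 58(1), 2010.

[12] Anupam Gupta, Ravishankar Krishnaswamy, Marco Molinaro, and R. Ravi. Approximation algorithms for correlated knapsacks and non-martingale bandits. In *Proceedings of FOCS*, 2011.

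[13] Yige Hong, Xiangcheng Zhang, Qiaomin Xie, Yudong Chen, and Weina Wang. Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132, 2026.

[14] Eyal Kushilevitz and Noam Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[15] Jian Li and Wen Yuan. Stochastic combinatorial optimization via Poisson approximation. In *Proceedings of STOC*, 2013.

[16] Bingkai Lin. Constant approximating $k$-Clique is W[1]-hard. In *Proceedings of STOC*, 2021.

[17] Will Ma. Improvements and generalizations of stochastic knapsack and Markovian bandits approximation algorithms. *Mathematics of Operations Research*, 43(3):789–812, 2018.

[18] Jeremy McMahan. Deterministic policies for constrained reinforcement learning in polynomial time. In *Proceedings of NeurIPS*, 2024.

[19] Nicolas Meuleau, Milos Hauskrecht, Kee-Eung Kim, Leonid Peshkin, Leslie Pack Kaelbling, Thomas Dean, and Craig Boutilier. Solving very large weakly coupled Markov decision processes. In *Proceedings of AAAI*, pages 165–172, 1998.

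[20] Christos H. Papadimitriou and John N. Tsitsiklis. The complexity of optimal queuing network control. *Mathematics of Operations Research*, 24(2):293–305, 1999.

[21] Chen Yan, Weina Wang, and Lei Ying. Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003, 2024.

[22] Xiangyu Zhang and Peter I. Frazier. Restless bandits with many arms: Beating the central limit theorem. arXiv:2107.11911, 2021.

[23] David Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.

## A Appendix: Proofs of Main Results

### Proof of Lemma 1

The plans' actions cost at most $\theta-\mathbf 1$ in total, and a claimant spends at most $\mathbf x(\theta)$ more. The sum is $\mathbf B+\mathbf b$.

Generate in advance an uninterrupted run of every plan, independently. The actual execution follows these runs until it stops. Let $\mathcal G_i$ be the event that no run other than $i$'s claims, and that $\sum_{j\ne i}z_{jh}<\theta_h/2$ for every $h$.

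The variables $\kappa z_{jh}/\theta_h$ are independent across $j$ and lie in $[0,1]$. Their means sum to at most $\kappa/8$. Since $\exp(x)\le1+2x$ on $[0,1]$, Markov's inequality gives

$$\Pr\Big(\sum_{j\ne i}z_{jh}\ge\theta_h/2\Big)\le\exp(\kappa/4-\kappa/2)\le\frac1{4d}.$$

Another run claims with probability at most $1/4$. Hence $\Pr(\mathcal G_i)\ge1/2$.

Credit user $i$ with the rewards of its executed plan actions, plus its bonus if its claim is granted. This credit is nonnegative, and its expectation is at most $i$'s expected reward. On $\mathcal G_i$ it equals $i$'s full payoff, because $\mathbf z_i\le\theta/2$ and so the plan is never interrupted. As $\mathcal G_i$ is independent of $i$'s run, the expected credit is at least $\mathbb E[\text{payoff}_i]/2$. Summing over $i$ proves the lemma. $\square$

### Proof of Theorem 2

Let $G=\max_\theta\Phi(\theta)$ and $\Lambda=8G$.

**Step 1: Prices.** The program in Eq. 2 is feasible and bounded. By duality, for each $\theta$ there are prices $\lambda^\theta\in\mathbb R^d_{\ge0}$ and $\mu^\theta\ge0$ with

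$$\Phi(\theta)=\tfrac18\lambda^\theta\cdot\theta+\tfrac14\mu^\theta+\sum_iU_i^\theta(s_i^0,\mathbf 0).\tag{3}$$

Here $U_i^\theta(s,\mathbf z)$, for $\mathbf z\le\theta/\kappa$, is the best remaining payoff net of these prices. It is the maximum of $0$, of $W_i(s,\mathbf x(\theta))-\mu^\theta$, and of

$$r(s,a)-\lambda^\theta\cdot\mathbf c(s,a)+\sum_{s'}p^a_{ss'}U_i^\theta\big(s',\mathbf z+\mathbf c(s,a)\big)\tag{4}$$

over all actions with $\mathbf z+\mathbf c(s,a)\le\theta/\kappa$. Every term in Eq. 3 is nonnegative, so

$$\lambda^\theta\cdot\theta\le8G,\qquad\mu^\theta\le\Lambda/2,\qquad\sum_iU_i^\theta(s_i^0,\mathbf 0)\le G.\tag{5}$$

**Step 2: Forecasts.** Run an optimal deterministic feasible policy. Split each stage into $M$ *steps*, in each of which one user pays, earns and moves. The action in a step is determined by the past, and the transition has its usual law given the past.

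Let $s_i$, $\mathbf z_i$ and $R_i$ be user $i$'s current state, spend and accumulated reward, and let $\mathbf Y=\sum_i\mathbf z_i\le\mathbf B$. The *current pool size* $\hat\theta$ has as its $h$th entry the largest level that is at most $Y_h+b_h+1$. It never decreases, and

$$\mathbf Y<2\hat\theta,\qquad\mathbf B-\mathbf Y\le\mathbf x(\hat\theta).\tag{6}$$

Define the *forecast* $F_i=R_i+W_i(s_i,\mathbf B-\mathbf Y)$. By Eq. 1 it does not increase in expectation in $i$'s steps. By monotonicity of $W_i$ it never increases in other steps. So $F_i$ is a supermartingale whose final value is $i$'s total reward.

Initially $F_i=W_i(s_i^0,\mathbf B)\le4G$. To see this, take $\theta=\mathbf b+\mathbf 1$ in Eq. 2, let $i$ claim at once with probability $1/4$, and otherwise let everyone leave. If $G=0$ it follows that $V^*=0$, so assume $G>0$.

**Step 3: Retirement.** We retire users for accounting purposes only; the policy is unchanged. Suppose an unretired user $i$ is about to take an action of cost $\mathbf c$.

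- If $\mathbf z_i+\mathbf c\not\le\hat\theta/\kappa$, we retire $i$ before the step and call it *oversized*.
- Otherwise the step is *regular*. If $F_i>\Lambda$ after it, we retire $i$ and call this value of $F_i$ a *windfall*.

Unretired users always satisfy $F_i\le\Lambda$ and $\mathbf z_i\le\hat\theta/\kappa$.

Assign each oversized user to a resource $h$ whose cap it violates, together with the current level $\hat\theta_h$. Just before the last user assigned to such a pair acts, each earlier one has spent more than $\hat\theta_h/\kappa$, while $Y_h<2\hat\theta_h$. Each of the $n$ pairs therefore receives at most $2\kappa$ users.

Let $S_1$ be the sum of all windfalls, and $S_2$ the total reward of users who are never retired. Stopping each $F_i$ at retirement gives

$$V^*\le2\kappa n\Lambda+\mathbb E[S_1+S_2].\tag{7}$$

**Step 4: The potential.** A *chain* is a sequence of pool sizes from the smallest to the largest that doubles one coordinate at a time. There are at most $d^n$ chains, each with at most $n$ members. A chain is *alive* if it contains every value that $\hat\theta$ has taken so far. Since $\hat\theta$ is monotone, some chain is always alive.

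For a chain $e$ and an unretired user $i$, let

$$X_i^e=R_i+\sum_{\theta\in e,\ \theta\ge\hat\theta}U_i^\theta(s_i,\mathbf z_i),\qquad Q_i^e=\min\{F_i/2,\ X_i^e\}.$$

For a retired user let $Q_i^e=0$. Thus $0\le Q_i^e\le\Lambda/2$.

In a regular step of cost $\mathbf c$, we *charge* chain $e$ the amount

$$\Delta^e=\sum_{\theta\in e,\ \theta\ge\hat\theta}\lambda^\theta\cdot\mathbf c,$$

where $\hat\theta$ is the pool size before the step. Let $C^e$ be the total charge so far. Define

$$w^e=\mathbb 1[e\text{ is alive}]\ \exp(-C^e/\Lambda)\prod_i\big(1+Q_i^e/\Lambda\big),\qquad\Psi=\ln\sum_ew^e.$$

**Step 5: One step.** Condition on the past before a step of user $i$. Primes denote values after the step. Let $g$ be the windfall in this step, or $0$ if there is none. We show that every chain satisfies

$$\mathbb E[(w^e)']\le w^e\exp\big(-\mathbb E[g]/(3\Lambda)\big).\tag{8}$$

We may assume that $e$ is alive. For $j\ne i$, the value $Q_j^e$ cannot increase, because $F_j$ cannot increase and $X_j^e$ can only lose nonnegative terms. If the step is not regular, then $g=0$ and $(Q_i^e)'=0$, so Eq. 8 holds.

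Suppose the step is regular. Let $\tilde X$ be the value of $X_i^e$ after the move, computed with the old $\hat\theta$. The action is allowed in a $\theta$-plan for every $\theta\ge\hat\theta$. Summing Eq. 4 over these $\theta\in e$, and using $r\ge0$ and $\hat\theta\in e$, gives $\mathbb E[\tilde X]\le X_i^e+\Delta^e$. Also $\mathbb E[F_i']\le F_i$. Hence

$$\mathbb E\big[\min\{F_i'/2,\tilde X\}\big]\le Q_i^e+\Delta^e.$$

Next we check that $(Q_i^e)'+g/2\le\min\{F_i'/2,\tilde X\}$. Without a windfall this holds because updating $\hat\theta$ only removes terms from $\tilde X$. With a windfall, $(Q_i^e)'=0$ and $g=F_i'>\Lambda$. Since $\hat\theta\in e$, Eqs. 5 and 6 then give

$$\tilde X\ge R_i'+W_i(s_i',\mathbf x(\hat\theta))-\mu^{\hat\theta}\ge F_i'-\Lambda/2\ge g/2.$$

It follows that $\mathbb E[(Q_i^e)']\le Q_i^e+\Delta^e-\mathbb E[g]/2$. As $\Lambda\le\Lambda+Q_i^e\le3\Lambda/2$,

$$\frac{\mathbb E[1+(Q_i^e)'/\Lambda]}{1+Q_i^e/\Lambda}\le1+\frac{\Delta^e}{\Lambda}-\frac{\mathbb E[g]}{3\Lambda}\le\exp\Big(\frac{\Delta^e}{\Lambda}-\frac{\mathbb E[g]}{3\Lambda}\Big).$$

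The new charge cancels the factor $\exp(\Delta^e/\Lambda)$, which proves Eq. 8.

Summing over chains and applying Jensen's inequality gives $\mathbb E[\Psi']\le\Psi-\mathbb E[g]/(3\Lambda)$. Over the whole run,

$$\mathbb E[\Psi_{\rm end}]+\mathbb E[S_1]/(3\Lambda)\le\Psi_{\rm start}.\tag{9}$$

**Step 6: The endpoints.** Initially $\sum_iQ_i^e\le nG$ by Eq. 5. So $\Psi_{\rm start}\le n\ln d+nG/\Lambda$.

Let $e$ be alive at the end, and fix $\theta\in e$. Before the last step charged at price $\lambda^\theta$ we have $\mathbf Y<2\theta$, and that step costs at most $\theta$. The charges at this price therefore total at most $3\lambda^\theta\cdot\theta\le24G$. Hence $C^e\le24nG$.

A user who is never retired ends with $Q_i^e=R_i/2\le\Lambda/2$. Since $\ln(1+x)\ge2x/3$ on $[0,1/2]$,

$$\Psi_{\rm end}\ge S_2/(3\Lambda)-24nG/\Lambda.$$

Substituting into Eq. 9 gives $\mathbb E[S_1+S_2]\le(24\ln d+75)nG$. By Eq. 7,

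$$V^*\le(16\kappa+24\ln d+75)nG\le32\kappa nG,$$

using $\kappa\ge4\ln d$ and $\kappa\ge8$. $\square$

### Proof of Theorem 3

Compute the functions $W_i$ by Eq. 1, solve Eq. 2 for every $\theta$, and use the best pool size. The numbers of budget vectors, spend vectors and pool sizes are each at most $(B+1)^{2d}$. Lemma 1 and Thm. 2 give the ratio.

Now let $d=1$, so that $\kappa=8$ and there are $O(\log 2B)$ pool sizes. We make two changes.

First, replace each bonus, and the claimant's policy, by McMahan's approximation. Each bonus falls by at most a factor of two, and hence so does $\Phi(\theta)$.

Second, replace the cap $z\le\theta/8$ by the requirement that the numbers $\lfloor8Tc/\theta\rfloor$, over the costs $c$ of the plan's actions, sum to at most $T$. A plan now tracks only this sum, so the linear program has polynomial size. Every previously allowed plan is still allowed, and every allowed plan spends at most $\theta/4$.

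The proof of Lemma 1 still applies, because Markov's inequality alone gives $\Pr(\sum_{j\ne i}z_j\ge\theta/2)\le1/4$. $\square$

### Proof of Proposition 4

Plans for $\theta=1$ use only free actions, which have nonnegative reward. By Lemma 1 it suffices to show that $V^*\le4B\,\Phi(1)$.

Eq. 3 and the supermartingale property of $F_i$ do not depend on the signs of rewards. Run an optimal policy, and stop user $i$ just before its first paid action, or at the horizon if there is none. By Eq. 4, $R_i+U_i^1(s_i,0)$ is a supermartingale until then. At the stopping time,

$$F_i\le R_i+U_i^1(s_i,0)+\mu^1\,\mathbb 1[i\text{ is about to pay}].$$

At most $B$ users ever pay. Hence $V^*\le\sum_iU_i^1(s_i^0,0)+\mu^1B\le4B\,\Phi(1)$ by Eq. 3. $\square$

### Proof of Proposition 5

Take a graph on vertices $1,\dots,N$ with independence number $\alpha$. Create one user per vertex, and put $\beta=N+1$ and $B=\beta^{N+1}$.

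There are $N$ rounds. In round $i$, every user $j>i$ adjacent to $i$ must first pay $\beta^i$ or quit. Then user $i$, unless it has quit, makes a *draw*: with probability $1/N$ it may immediately pay $B-\beta^i+1$ for reward 1.

Call the draw *live* if the total spend before it is less than $\beta^i$. Only a live draw can yield reward. If $i<j$ are adjacent and $j$ draws, then $j$ paid $\beta^i$ before $i$'s draw. So the live draws form an independent set, and $V^*\le\alpha/N$.

Conversely, run only the users of a maximum independent set, accept the first offer, and then stop. Before the draw of such a user $i$, the spend is at most $N\sum_{l=1}^{i-1}\beta^l<\beta^i$. This policy is feasible and earns $1-(1-1/N)^\alpha\ge\alpha/(2N)$.

Thus $V^*$ determines $\alpha$ within a factor of two. Since $\log_2B=O(N\log N)$, the claim follows from Zuckerman's theorem. $\square$

### Proof of Lemma 6

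(a) Let $v_1,\dots,v_k$ be a clique. In round $j$, every other user selects $v_i'=v_j$ and then copies the element that user $j$ received.

(b) Let $i<j$. If $v_i$ and $v_j$ are not adjacent, which includes the case $v_i=v_j$, then $v_i'\ne v_j$ in round $j$. The vertex $v_i'$ is selected before user $j$'s element is drawn. That element therefore lies in $D(v_i')$ with probability at most $\ell/q\le1/(k^2m^3)$.

By a union bound, with probability at least $1-1/m^3$, any two users with equal complete records have adjacent vertices. Each record is then shared by fewer than $k/m^3$ users, so at most $k^2/(2m^3)$ pairs have equal records. Otherwise there are at most $k^2/2$ such pairs. The expected number is thus at most $k^2/m^3$.

Activation comes afterwards, and keeps each pair with probability at most $(m/k)^2$. Hence $\mathbb E[K]\le1/m$.

(c) Condition on the choice of local policies. The supervisor can only remove users, so it suffices to consider uninterrupted runs, which are independent. Given user $i$'s entire run, user $j$'s random element equals the $j$th entry of $i$'s record with probability at most $1/q$. So $\mathbb E[K]\le m^2/(2q)\le1/m$. $\square$

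### Proof of Theorem 7

The statement is vacuous unless $m\ge2$. By the choice of $m$,

$$m\log_2(m+1)\le\nu/2\le B\log_2(B+1),$$

so $m\le B$. Let $H=\lfloor\log_{m+1}(B+1)\rfloor\ge1$. Then $dH\ge\nu/(2\log_2(m+1))\ge m$.

**The ladder.** Start from $\mathbf y_0=\mathbf 0$. Raise the first coordinate through the values $1,m+1,\dots,(m+1)^{H-1}$, then the second, and so on, stopping after $m$ moves. The resulting vectors $\mathbf y_1\le\dots\le\mathbf y_m$ satisfy

$$m\mathbf y_j\le\mathbf B\quad(j\le m),\qquad\mathbf y_{j+1}\not\le m\mathbf y_j\quad(j<m).\tag{10}$$

After the handshake come $q^{2k}$ disjoint windows of time, one for each record. An active user waits for the window of its record and then climbs rungs $j=1,\dots,m$ on a fixed schedule.

At rung $j$ it pays $\mathbf y_j-\mathbf y_{j-1}$ and then makes a free *draw*. With probability $1/m^2$ the draw produces an offer. In that case the user leaves the ladder and may pay $\mathbf B-m\mathbf y_j$, within the same window, for reward 1. There are no other rewards.

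Each payment is spread over $dB$ stages in unit installments. A user may quit at any time, and must complete a payment to proceed.

**Equal records give value at least $1/4$.** Suppose all users receive the same record. The number $Z$ of active users is binomial with mean $m$. Put $Z'=\min\{Z,m\}$. Then

$$\mathbb E[Z']=m-\tfrac12\mathbb E|Z-m|\ge m-\tfrac12\sqrt m\ge m/2.\tag{11}$$

Let $Z'$ active users climb together. When an offer first appears, accept it and let everyone else quit. The spend at rung $j$ is at most $m\mathbf y_j$, so this is feasible. Given $Z'$, the value is $1-(1-1/m^2)^{mZ'}\ge Z'/(2m)$. By Eq. 11, $V^*\ge1/4$.

**A feasible policy with $\mathbb E[K]\le1/m$ has value at most $3/m$.** Call a draw at rung $j$ *live* if the total spend before it is at most $m\mathbf y_j$. An offer from any other draw cannot be paid for. The value is therefore at most $1/m^2$ times the expected number of live draws.

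In each occupied window, designate the active user of lowest index. At most $K$ active users are not designated, and each makes at most $m$ draws.

The designated users climb one after another. Let $J$ be the highest rung paid for by those who have already climbed, with $J=0$ initially. By Eq. 10, all later draws at rungs below $J$ are not live. So the next designated user makes at most one more live draw than the amount by which it raises $J$. These increases total at most $m$.

There are thus at most $Z+m+mK$ live draws, where $Z$ again counts active users. The expectation of this bound is at most $2m+1\le3m$.

**The reduction.** Take an instance $(\Gamma,k)$ of Lin's problem with $c=m^3$. If $k<m$, solve it by enumeration. Otherwise delete the isolated vertices, answer no if none remain, and build the instance above.

Its size is polynomial in $N$, $k$ and $q^{2k}$. Since $\ell^{2k}\le(2k)!\exp(\ell)\le3(2k)!\,N^2$, it can be built in time $f(k)N^{O(1)}$. By Lemma 6, $V^*\ge1/4$ if there is a $k$-clique, and $V^*\le3/m$ if all cliques are smaller than $k/m^3$. An approximation within a factor less than $m/12$ separates these cases. $\square$

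### Proof of Theorem 8

Let $m=\lfloor B/2\rfloor$; again we may assume $m\ge2$. After the handshake, each active user may *enter* at cost 1, with utility 0.

Next comes a sequence of *slots*. There is one for each unordered pair $\{(i,\omega),(j,\omega')\}$, where $i\ne j$ are users and $\omega\ne\omega'$ are records. A slot *involves* a user if it contains that user's index and actual record as one of its two members. Let $L$ be the number of slots, and put $\rho=1/(2L)$ and $\eta=\rho^2/k$. A user who has entered behaves as follows.

- Until it is hit, it may withdraw at any time for free, receiving utility 1.
- If it stays for a slot that involves it, it is *hit* independently with probability $\rho$.
- A hit user may pay $B-m$ unit installments within the slot, each with utility 1. It then receives a further utility 1 and leaves. If it stops paying, it *defaults* and leaves with nothing more.
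- A user who passes all slots without being hit *finishes* and receives utility $1+\eta$.

A user's net profit is $\eta$ if it finishes, $-1$ if it defaults, and $0$ otherwise.

**Equal records give value at least $\eta m/4$.** Let $Z'$ active users enter, with $Z'$ as in Eq. 11. Each slot involves at most one of them. At the first hit, pay for that user and withdraw the others. The spend is at most $m+(B-m)=B$, and nobody defaults. With probability at least $1-L\rho=1/2$ nobody is hit. The value is at least $\eta\,\mathbb E[Z']/2\ge\eta m/4$.

**A feasible policy with $\mathbb E[K]\le1/m$ has value at most $2\eta$.** Let $\mathcal E$ be the event that two users stay for a slot that involves both. In the first such slot, both are hit with conditional probability $\rho^2$. One of them must then default, since $2+2(B-m)>B$. The expected number of defaults is therefore at least $\rho^2\Pr(\mathcal E)$.

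Outside $\mathcal E$, all finishers have the same record, so there are at most $1+K$ of them. On $\mathcal E$ there are at most $k$. The value is at most

$$\eta(1+\mathbb E[K])+(\eta k-\rho^2)\Pr(\mathcal E)\le2\eta.$$

Since $L\le k^2q^{4k}$, the instance can be built in time $f(k)N^{O(1)}$. The reduction in the proof of Thm. 7 now applies with gap $m/8$. $\square$

### Proof of Corollary 9

The upper bounds follow from Thm. 3 and Prop. 4, whose policies are committed.

For the lower bounds, use the two preceding constructions with $k=m$ and $\Gamma$ the complete graph on $m$ vertices. By Lemma 6(a), their optimal values are at least $1/4$ and $\eta m/4$, respectively. By Lemma 6(c), every feasible committed policy has value at most $3/m$ and $2\eta$, respectively. The ratios are thus at least $m/12$ and $m/8$. $\square$
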